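# A multivariate adaptive gradient algorithm without its floor: critical scaling, a limit law, and failure under coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** MADAGRAD gives each coordinate a learning rate equal to the absolute ratio of its parameter difference to its gradient difference, clipped to $[\epsilon,1]$ and scaled by a constant $\gamma$. Its tuning-free form drops the floor $\epsilon$. We ask whether this form anneals itself under persistent Gaussian gradient noise. For every smooth and strongly convex cost, the average squared gradient stays bounded away from zero unless $\gamma=\sqrt2$. At $\gamma=\sqrt2$ the method converges in probability on a class of separable costs that includes all diagonal quadratics. After $k$ steps the gradient is of order $k^{-1/4}$, with an explicit limit law independent of the curvature, although each coordinate sequence is almost surely dense in $\mathbb R$. Coupling destroys this convergence. For quadratics satisfying an explicit smoothness bound, in every dimension, one nonzero off-diagonal Hessian entry prevents it, however small that entry is.

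*Keywords:* Stochastic approximation; Adaptive learning rate; Secant method; Renewal theory

## 1. Introduction

A gradient method with noisy gradients settles only if its steps shrink, and choosing how they shrink is a large part of tuning. Adaptive methods try to make this choice from the observed gradients.

The MADAGRAD method of Saab, Saab, Phoha, Zhu, and Ray (2022) uses the element-wise rate $|\Delta x/\Delta G|$. Its noiseless experiments drop the lower clip $\epsilon$, whereas its noisy experiments restore it. Yet the rule contains an annealing mechanism: noise keeps $\Delta G$ of order one, so short steps produce short steps. This paper determines when that mechanism finds the minimizer. Since each coordinate has its own rate, the answer depends on how the rates act on one another through the Hessian.

### 1.1. Related work

Secant learning rates appear in Barzilai and Borwein (1988) and, element by element, in Fahlman (1988) and Han, Yu, and Guan (2008). Recent sharp results on the scalar rule concern exact gradients (Li, Jiang, & Hong, 2026; Yang & Yuan, 2026). The stochastic method of Malitsky and Mishchenko (2020) evaluates both gradients on one sample, which cancels additive noise. The smooth stochastic bound of Saab et al. (2022) degenerates as $\epsilon\to0$. Its proof also treats the rate as independent of the current noise, and we do not use it.

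The closest work we know is Plakhov and Cruz (2005). In one dimension, they multiply a capped step size by $u$ or $d$ according to whether successive gradients agree in sign. For symmetric noise they prove convergence to an approximate solution if $ud<1$ and divergence if $ud>1$, and they leave $ud=1$ open. Our Theorem 1 adapts their idea of following the logarithm of the step. Theorems 2 and 3 treat the corresponding critical case for the secant rule, in every dimension.

Concentration through heavy-tailed trapping times is familiar from subrecoil laser cooling (Bardou, Bouchaud, Aspect, & Cohen-Tannoudji, 2002). We also use the splitting technique of Nummelin (1978). Lemma 5 is akin to the boundedness of successive projections (Aharoni, Duchet, & Wajnryb, 1984).

### 1.2. Contributions

- *Critical scaling:* only $\gamma=\sqrt2$ can give convergence in mean square (Theorem 1).
- *Separable functions:* at this value we find the exact rate and the limit law (Theorem 2).
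- *Coupled quadratics:* under a dimension-free smoothness bound, the method converges if and only if $\gamma=\sqrt2$ and the Hessian is diagonal (Theorem 3 and Corollary 1).

## 2. The adaptive method without a floor

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$. We observe $G_k=\nabla f(x_k)+\sigma\odot\xi_k$, where $\sigma_i>0$ and the $\xi_k$, $k\ge-1$, are independent standard Gaussian vectors. The points $x_{-1},x_0$ are fixed and differ in every coordinate. MADAGRAD with $\epsilon=0$ is

$$x_{k+1}=x_k-\gamma\chi_k\odot G_k,\qquad \chi_{k,i}=\min\Big\{1,\Big|\frac{x_{k,i}-x_{k-1,i}}{G_{k,i}-G_{k-1,i}}\Big|\Big\}.\tag{1}$$

In proofs we move $x^*$ to $0$ and divide the $i$th coordinates of $x$ and $G$ by $\sigma_i$. This preserves (1) and gives $G_k=g(x_k)+\xi_k$. The *state* $Z_k=(x_k,x_{k-1},G_{k-1})$ is a Markov chain. Constants $c,C>0$ may depend on the problem.

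For a scalar standard Gaussian $\xi$, put $U(u)=\mathbb E\log|u+\xi|$ and $V=U-U(0)$. The heat equation for $\mathbb E\log|u+\sqrt t\,\xi|$ gives $V''=1-uV'$. Hence $V$ is even, $V'$ and $V''$ are bounded, and

$$\frac{u}{1+u^2}\le V'(u)=e^{-u^2/2}\int_0^ue^{t^2/2}dt\le u\qquad(u\ge0).\tag{2}$$

Adding independent Gaussians gives

$$\mathbb E\,U(\Delta-\xi)=U(0)+\log\sqrt2+V(\Delta/\sqrt2).\tag{3}$$

Fix a coordinate and suppress its index. Let $u_k$ be that coordinate of $g(x_k)$, and let $a_k=|x_k-x_{k-1}|$ be its step length. Its *depth* is $y_k=-\log a_k$. Set $Y_k=y_k+U(\xi_{k-1})$.

**Lemma 1.** *There is a martingale $M$ such that*

$$\begin{aligned}Y_{k+1}-Y_k&=\log(\sqrt2/\gamma)-V(u_k)+e_k+M_{k+1}-M_k,\\ e_k&=U(u_k-u_{k-1}-\xi_{k-1})-U(\xi_{k-1})+O(a_k).\end{aligned}\tag{4}$$

*Its increments have a uniformly bounded conditional exponential moment, and conditional variance at least $c$ when $y_k\ge0$. Moreover, $|e_k|\le C\|x_k-x_{k-1}\|$.*

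**Proof.** By (1), $Y_{k+1}-Y_k=F(\xi_k)-\log\gamma-U(\xi_{k-1})$, where

$$F(t)=\max\{\log|t+u_k-G_{k-1}|,-y_k\}-\log|t+u_k|+U(t).$$

Center $F(\xi_k)$ to define the increment of $M$. Taking the maximum raises the mean by at most $\int\log^+(a_k/|t|)dt=2a_k$, so (3) gives (4).

The variables $\log|b+\xi|-U(b)$ have an exponential moment bounded uniformly in $b$. So do centered 1-Lipschitz functions of them.

Finally, the centered $F$ extends continuously in Gaussian $L^2$ to the compact set $(u_k-G_{k-1},u_k,y_k)\in[-\infty,\infty]^2\times[0,\infty]$. It is never the zero function, being unbounded near $-u_k$ or at infinity. □

## 3. Global convergence

We measure progress by $\mathcal R_N=N^{-1}\sum_{k<N}\mathbb E\|\nabla f(x_k)\|^2$.

### 3.1. Non-critical scaling

**Theorem 1.** *If $\gamma\ne\sqrt2$, then $\liminf\mathcal R_N>0$.*

**Proof.** Let $\gamma>\sqrt2$. Sum (4), using $V\ge0$ and $Y_N\ge U(0)-a_N$. This gives $\sum_{k\le N}\mathbb E\|x_k-x_{k-1}\|\ge cN-C$, and strong convexity finishes this case.

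Let $\gamma<\sqrt2$, and let $\mathcal U$ be the open set on which $V(g_i)<\log(\sqrt2/\gamma)$ for all $i$. Take a small ball around $\bar x\in\mathcal U$. While consecutive iterates lie in it, every drift in (4) is at least some $3\delta>0$. For large $K$, with probability at least $1/2$, every coordinate satisfies

$$M_{k+j}-M_k\ge-K-\delta j,\qquad U(\xi_{k+j-1})\le K+\delta j\qquad(j\ge1).$$

If $x_{k-1},x_k$ are close enough to $\bar x$, induction gives $y_{k+j}\ge y_k+\delta j-2K+U(0)$. The iterates then converge inside the ball.

The set $\mathcal U$ contains $0$, so we are done if the iterates almost surely avoid it for $k\ge1$. Otherwise some $x_k$ lies in $\mathcal U\setminus\{0\}$ with positive probability, because its law has no atoms. A sufficiently small $G_k$ then produces the situation above. Thus, with positive probability, the iterates converge to a nonzero point. □

From now on $\gamma=\sqrt2$.

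### 3.2. Separable functions

**Theorem 2.** *Let $f(x)=\sum_if_i(x_i)$, where $f_i$ is $L_i$-smooth, $\mu_i$-strongly convex and twice differentiable at its minimizer, with $L_i<\sqrt2\max\{1,\mu_i\}$. Then:*

*(a) The variables $k^{1/4}\partial_if(x_k)/\sigma_i$ converge jointly in law to independent variables with density*

$$\varrho(w)\propto\int_0^\infty t^{-3/2}\big(1-(1-t)_+^{3/4}\big)\exp\Big(-\frac{9w^4t}{11\pi^2}\Big)dt.$$

*(b) $\mathcal R_N=N^{-1/4+o(1)}$.*

*(c) Almost surely, each sequence $(x_{k,i})_k$ is dense in $\mathbb R$.*

The coordinates are independent, so we take $d=1$ in this subsection.

**Lemma 2.** *While all noises, including $\xi_{-1}$, are bounded by $b\ge1$, we have $|x_k|\le C(|x_0|+b)$. Moreover, some $k\le C(1+\log^+|x_0|+\log^+(b/a_0))$ has $|x_k|\le Cb$ and $a_k\ge\min\{a_0,1\}$.*

**Proof.** We have $\mu a_k-2b\le|G_k-G_{k-1}|\le La_k+2b$, so $\chi_k\ge c\min\{1,a_k/b\}$. By the hypothesis on $L$, there is $K_0\ge1$ such that $a_k\ge K_0b$ implies $c\le\gamma\chi_kg(x_k)/x_k\le2-c$.

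Take $K\gg K_0$ and consider a run of times with $|x_k|\ge Kb$. Each step points towards $0$, and $a_{k+1}\ge\min\{2a_k,K_0b\}$. Steps shorter than $K_0b$ decrease $|x|$. The first longer step multiplies $|x|$ by at most $C$, and all later steps of the run contract it by a fixed factor. A run starts at time $0$ or with $|x|\le Cb$. Both claims follow. □

*Conventions.* Let $n$ be a large parameter, $\ell=(\log n)^{2/3}$ and $D=(\log n)^2$.

- A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. We write $X\lesssim X'$ if $X\le n^{o(1)}X'$.
- A state is *regular* if its entries are $O(\ell)$. The implied constant is arbitrary but fixed, and estimates are uniform over such states.
- Time $k$ is *shallow* if $y_k\le D$ and *deep* otherwise. A *stretch* is a maximal interval of deep times, and $\zeta$ is the first shallow time.

Run $n^2$ steps from a regular state. By Lemma 2 and Bernstein's martingale inequality, the following hold outside a negligible event: $|\xi_k|\le\ell$, all states are regular, $y_{k+1}\le y_k^++D$, and

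$$y_{j+s}+sV(u_j)\le y_j+2D\sqrt s\quad\text{whenever }[j,j+s)\text{ is deep}.\tag{5}$$

On this event a stretch that follows a shallow time starts at depth at most $2D$, and $x$ moves by at most $n^2e^{-D}$ during it. If it lasts $s$ steps, then $|x|\lesssim s^{-1/4}$ on it. Also, the depth is $\lesssim\sqrt s$ during the $s$ steps after a shallow time.

**Lemma 3.** *Let $R$ be large, $10\log R\le r<y_0<R$, and $|x_0|,|\xi_{-1}|\le R$. Let $\tau$ be the first $k$ with $y_k\notin(r,R)$, or $|\xi_{k-1}|>R$, or $k\ge R^3$. Then*

$$\mathbb E\tau\le Cy_0R,\qquad \mathbb P(r<y_\tau<R)\le Ce^{-cR},$$
$$R\,\mathbb P(y_\tau\ge R)+V(u_0)\mathbb E\tau=y_0+O(r).$$

**Proof.** Before $\tau$ we have $|e_k|\le CR^{-10}$ and $|u_k-u_0|\le CR^{-7}$. Put

$$\Delta=\log R+\max_{k\le R^3}\big(|M_{k+1}-M_k|+|U(\xi_k)|\big).$$

Overshoots and the differences $Y_k-y_k$ are $O(\Delta)$. Lemma 1 and Jensen's inequality give $\mathbb E\Delta=O(\log R)$ and $\mathbb Ee^{C\Delta/R}=1+O(R^{-1}\log R)$.

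By the variance bound and $e^z\ge1+z+z^2/2+z^3/6$, the process $e^{-Y_k/R}$ has drift at least $c/R^2$ before $\tau$. At $\tau$ it is at most $e^{C\Delta/R}$. Optional stopping gives the first claim.

The same argument bounds the conditional expected remaining time by $CR^2$. Iterating over blocks of length $2CR^2$ gives the second claim. Optional stopping in (4) gives the third. □

Take $r=D$, with $R=\sqrt s$ or $R=n$. From a regular deep state we obtain

$$\mathbb P(\zeta>s)\le\frac{Cy_0}{\sqrt s}\quad(s\le n^2),\qquad \mathbb P(\zeta>s)\le\frac{Cy_0}{su_0^2}\quad(s\le n,\ |u_0|\le1).\tag{6}$$

*Regeneration.* Call the state $(x,x+\gamma G,G)$ *capped* and denote it by $(x,G)$. From it, any observation $G'\neq0$ with $|G'/G-1|<\sqrt2$ leads to the capped state $(x-\gamma G',G')$.

Fix a small $\kappa>0$. Let $\nu$ be the law on capped states under which $x$ has density $\psi\propto e^{-1/(\kappa^2-x^2)}$ on $(-\kappa,\kappa)$, and $G$ is independently uniform on $[1-\kappa,1+\kappa]$. Let $s_0\ge0$ be a Lipschitz function on capped states, positive at $(2\gamma,1)$ and supported within $\kappa$ of it.

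If $s_0(Z_k)>0$, two capped steps give $Z_{k+2}$ a density $q$ that is Lipschitz and bounded below on the support of $\nu$. At time $k+2$, toss a coin with success probability

$$\rho_{k+2}=c\,s_0(Z_k)\nu(Z_{k+2})/q\le1/2$$

if all three states are capped, and $0$ otherwise. Let $T$ be the first success. A success at $k+2$ requires $x_{k+1}\approx\gamma$, which excludes one at $k+1$. Hence $Z_T$ has law $\nu$ and is independent of $T$. Restarting at $T$ defines successive *renewals*, whose times form a renewal process.

**Lemma 4.** *From a regular state, outside a negligible event, at most $n^{o(1)}$ shallow times precede $T\wedge n^2$. From a regular shallow state, $\mathbb P(T>s)\lesssim s^{-1/2}$ for $s\le n^2$.*

**Proof.** We show that a regular shallow state leads to a success within $D^7$ steps with probability at least $e^{-C\ell}$. Repeated trials then give the first claim, and (6) gives the second.

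By Lemma 3 with $r=\ell$ and $R=D^2$, we reach a regular state with $y\le\ell$ with probability at least $1/2$. Next require $\xi_k\in\operatorname{sign}(x_k)[1/2,1]$, at constant cost per step. One such step leaves $a\ge e^{-2\ell}$. By Lemma 2 with $b=1$, another $O(\ell)$ steps give a bounded state with $|G_{k-1}|\ge1/2$ and $a_k\ge ce^{-2\ell}$. At cost $ce^{-2\ell}$, require $|G_k-G_{k-1}|\le\min\{a_k,1/4\}$. We are now in a fixed compact set of capped states.

Capped steps connect any two nonzero values of $G$, and they can dwell in $[1,2]$ or $[-2,-1]$ for any length of time. They therefore connect any two capped states. By continuity and compactness, a success follows in boundedly many steps with probability at least $c$. □

The following cycle estimate is proved in the Appendix. Put

$$v=\frac{11\pi^2}{72},\qquad\Psi(w,t)=\int_t^\infty(2\pi vs^3)^{-1/2}e^{-w^4s/(8v)}ds.$$

**Proposition 1.** *We have $\mathbb P_\nu(T>n)=n^{-3/4+o(1)}$. If $k\le n$, $k/n\to t>0$, and $\varphi\ge0$ is bounded and uniformly continuous, then*

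$$\frac{\mathbb E_\nu[\varphi(n^{1/4}u_k);T>k]}{\mathbb P_\nu(T>n)}\to I_\varphi(t):=\frac{\int\varphi(w)\Psi(w,t)dw}{\int\Psi(w,1)dw}.$$

**Proof of Theorem 2.** Since $I_1(t)=t^{-3/4}$, the tail of $T$ is regularly varying with index $-3/4$. Let $p_j$ be the $\mathbb P_\nu$-probability of a renewal at $j$, with $p_0=1$. For such tails,

$$\mathbb P_\nu(T>n)\sum_{j\le sn}p_j\to\frac{\sin(3\pi/4)}{3\pi/4}s^{3/4},\qquad p_j=O\Big(\frac1{j\,\mathbb P_\nu(T>j)}\Big).$$

See Feller (1971, XIV.3) for the first statement and Garsia and Lamperti (1962) for the second. Decomposing at the last renewal gives

$$\mathbb E_\nu\varphi(n^{1/4}u_n)=\sum_{j\le n}p_j\,\mathbb E_\nu[\varphi(n^{1/4}u_{n-j});T>n-j].$$

The sum over $j\le(1-\theta)n$ tends to $\pi^{-1}\sin(3\pi/4)\int_0^{1-\theta}s^{-1/4}I_\varphi(1-s)ds$. For $\varphi=1$ this tends to $1$ as $\theta\to0$, so the remaining terms do not contribute. Fubini's theorem gives the density $\varrho$. Lemma 4 shows that $T<\infty$ from our initial state, which proves (a).

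For (b), Lemma 4 and (5) give, outside a negligible event,

$$\sum_{k<T\wedge m}x_k^2\lesssim(T\wedge m)^{1/2},\qquad\sum_{k<T\wedge m}|x_k|\lesssim(T\wedge m)^{3/4}\qquad(m\le n^2).$$

Lemma 2 controls the moments on the exceptional event. The first sum therefore has expectation $\lesssim1$ in every cycle. Conversely, each renewal is preceded by a visit near $2\gamma$. Since $\sum_{j\le n}p_j=n^{3/4+o(1)}$, (b) follows.

For (c), capped steps lead from the support of $\nu$ to any given open interval with probability bounded below. Apply the conditional Borel–Cantelli lemma at the renewals. □

The second sum above has $\mathbb P_\nu$-expectation $\lesssim1$. Young's convolution inequality, with Lemma 4 for the first cycle, gives from any regular shallow state

$$\sum_{k\le m}(\mathbb E|x_k|)^2\lesssim\sum_{j\le m}p_j^2\lesssim\sqrt m\qquad(m\le n^2).\tag{7}$$

### 3.3. Coupled quadratic functions

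Let $f(x)=\frac12(x-x^*)^TA(x-x^*)$, with $A$ positive definite and

$$\sum_j|A_{ij}|\sigma_j\le\sigma_i/6\quad\text{for all }i.\tag{8}$$

For isotropic noise this says $\|A\|_\infty\le1/6$. Every positive definite $A$ satisfies it after multiplication by a small constant.

**Theorem 3.** *If (8) holds and $A$ is not diagonal, then for some $c>0$,*

$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\mathbb P(\|x_k-x^*\|\ge c)>0.$$

Together with Theorems 1 and 2, this gives the classification.

**Corollary 1.** *Under (8), and for any $\gamma>0$, we have $\mathcal R_N\to0$ if and only if $\gamma=\sqrt2$ and $A$ is diagonal.*

The idea of the proof is that a moving coordinate raises the learning rates of its neighbors. A long trap must therefore hold two rates down at once, and such traps are too rare to occupy most of the time.

After normalization, $g(x)=Bx$ with $\|B\|_\infty\le1/6$. We now use the maximum norm.

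**Lemma 5.** *While $\|\xi_j\|\le b$, we have $\|x_k\|\le C(\|x_0\|+b)$.*

**Proof.** Execute each step one coordinate at a time, in increasing order of $|G_{k,i}|$. Throughout the move of coordinate $i$, $g_i$ has changed by at most $\sqrt2|G_{k,i}|/6$. So this coordinate always moves against the sign of $g_i+\xi_{k,i}$.

Let $P_Ix$ minimize $f$ over the coordinates in $I$, with the others fixed. Define

$$\Phi(x)=\max_I(1+\delta_{|I|})f(P_Ix),\qquad0=\delta_0\ll\delta_1\ll\dots\ll\delta_d=1.$$

Suppose $I$ attains the maximum at $x\ne0$, and put $z=P_Ix$ and $r=|I|$. Comparison with the empty set gives $f(x-z)\le\delta_rf(z)$. For $i\notin I$, comparison with $I\cup\{i\}$ gives $|\partial_if(z)|^2\ge c\delta_{r+1}f(z)$.

Thus, for $i\notin I$, $g_i(x)$ has the sign of $\partial_i(f\circ P_I)(x)=\partial_if(z)$, and $|g_i(x)|\ge c\|x\|$. For $i\in I$ this derivative vanishes. Hence $\Phi$ does not increase along our path where $\|x\|\ge Cb$. Finally, $f\le\Phi\le2f$. □

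The next inequality determines the sign of the interaction.

**Lemma 6.** *Let $0<\lambda\le1/6$ and $0<|\beta|\le1/6$. Let $G=\lambda x+\xi$ and $s=\sqrt2\chi G$, where $\chi\in[0,1]$ may depend on $G$. Then*

$$\mathbb E\big[V(\beta(x-s))-V(\beta s/\sqrt2)\big]\ge\omega(x),$$

*where $\omega\ge0$ is continuous, positive for $x\ne0$, and independent of $\chi$.*

**Proof.** Take $x\ge0$, and put $w=|\beta|x$ and $\theta=\sqrt2-1$. Call the bracket $F$. If $G\le0$ and $t=|\beta s|$, then (2) gives

$$F\ge\tfrac12\log\frac{1+w^2+t^2}{1+t^2/2}\ge\tfrac12\log\min\{1+w^2,2\}.$$

If $0<G\le\theta x$, then $x-s\ge s/\sqrt2$, so $F\ge0$. In all cases $F\ge-w^2/2$, by (2) and $(x-s)^2-s^2/2\ge-x^2$.

Since $e^{t^2/2}\mathbb P(\xi>t)$ decreases,

$$\mathbb P(G>\theta x)/\mathbb P(G\le0)\le e^{-\theta(\theta-2\lambda)x^2/2}\le e^{-0.6w^2}.$$

We may therefore take $\omega=\frac12\mathbb P(G\le0)\big(\log\min\{1+w^2,2\}-w^2e^{-0.6w^2}\big)$. This is positive for $w>0$, because $\log(1+r)\ge re^{-r/2}$ and $1/(0.6e)<\log2$. □

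Join $i\ne j$ by an edge when $A_{ij}\ne0$, and define

$$\Theta_k=\min_{\text{edges }\{i,j\}}\max\{y_{k,i},y_{k,j}\}.$$

A state is *armed at level $\Lambda$* if some edge has one shallow endpoint and the other at depth at most $\Lambda$. Fix $\eta=10^{-4}$ and $b=n^{\eta/100}$.

**Lemma 7.** *Start from a regular state.*

*(a) (Wait.) Let $\{i,j\}$ attain $\Theta_0\ge D$. Let $\tau$ be the first time that $i$, $j$ or one of their neighbors is shallow. Then $\mathbb E(\tau\wedge n)\lesssim\Theta_0^2$. Outside a negligible event, $\tau\le n$ implies that $Z_\tau$ is armed at level $D^2(\Theta_0+\sqrt\tau)$, and $\tau\ge n^{1/5}\ge\Theta_0^2$ implies $|g_i(x_0)|\le n^{-1/21}$.*

*(b) (Attempt.) Let the state be armed at level $\Lambda\in[\sqrt b,n]$. There is a stopping time $\tau'\le\Lambda^{8/5}$ such that $\Theta_{\tau'}\le3\Lambda$ outside a negligible event, and $\Theta_{\tau'}\le\Lambda^{9/10}$ with probability at least $1-\Lambda^{-1/20}$.*

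**Proof.** Let $X^l$ be the scalar chain obtained by updating only coordinate $l$, with the others held at their initial values. We measure $X^l$ from its own minimizer. These chains are independent, and Section 3.2 applies to them.

Say that a coordinate *wakes* at its first shallow time. Until a neighbor of $l$ wakes, holding the others fixed changes the mean of $G_{k,l}$ by at most $n^2e^{-D}$. At negligible cost in total variation, we may therefore assume that $l$ follows $X^l$ up to and including that time.

Part (a) now follows from (5) and (6), since independence gives $\mathbb P(\tau>s)\le C\Theta_0^2/s$.

For (b), let $\{i,j\}$ be an edge with $i$ shallow and $y_{0,j}\le\Lambda$. Put $m=\lfloor\Lambda^{8/5}\rfloor$. Let $\tau'$ be the first time that two adjacent coordinates have both woken, or $y_j>2\Lambda$, or $m$ steps have passed.

Up to $\tau'$, every woken coordinate has depth $\lesssim\sqrt m\le\Lambda^{4/5}$. Thus $\Theta_{\tau'}\le3\Lambda$, and the first alternative gives $\Theta_{\tau'}\le\Lambda^{9/10}$. We show that this alternative is likely.

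Apply (4) to coordinate $j$. For $1\le h<\tau'$, the difference $u_h-u_{h-1}$ is negligibly close to $\Delta_h=\sum_{l\ne j}B_{jl}(x_{h,l}-x_{h-1,l})$. Given the past up to $Z_{h-1}$, this is independent of $\xi_{h-1,j}$. By (3) and martingale concentration, outside a negligible event,

$$y_{k,j}\le\Lambda+\sum_{1\le h<k}\big[V(\Delta_h/\sqrt2)-V(u_h)\big]+n^{o(1)}\sqrt m\qquad(k\le\tau').\tag{9}$$

Let $t_l$ be the first shallow time of $X^l$, and put $w_{h,l}=B_{jl}X^l_h\mathbf 1_{h\ge t_l}$. Let $J$ be the set of coordinates that wake before $\tau'$. Up to negligible errors,

$$u_h=c_h+\sum_{l\in J}w_{h,l},\qquad\Delta_h=\sum_{l\in J}(w_{h,l}-w_{h-1,l}).$$

The offset $c_h$ changes, and the second identity fails, only at the times $t_l$. Those terms contribute $O(\ell)$ to (9).

We separate the summands using

$$|V(z+z')-V(z)-V(z')|\le C\min\{|z|,1\}|z'|.$$

Condition on the times $t_l$ and the scalar states at those times. By independence, (7) and Cauchy–Schwarz, the products involving two different coordinates have expected total $\lesssim\sqrt m$.

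For the offset, use $V(c_h)\ge c\min\{c_h^2,1\}$ and maximize over its value on each interval of constancy. Its contribution to any partial sum is at most $CQ^2$, where

$$Q=\sum_{l,p}\ \sum_{t_p\le h\le m}\frac{|w_{h,l}|}{\sqrt{h-t_p+1}},\qquad\mathbb EQ\lesssim m^{1/4}\ \text{ by (7)}.$$

So, except with probability $\lesssim m^{-1/20}$, for all $k\le\tau'$,

$$y_{k,j}\le\Lambda+m^{3/5}+\sum_{l\in J}\ \sum_{t_l<h<k}\Big[V\Big(\frac{w_{h,l}-w_{h-1,l}}{\sqrt2}\Big)-V(w_{h,l})\Big].$$

By Lemma 6, each inner sum is a supermartingale. Its martingale part is $\lesssim\sqrt m$ outside a negligible event. For $l=i$, each renewal contributes drift at most $-c$, through the preceding visit near $2\gamma$.

The chain $X^i$ has at least $m^{0.7}$ renewals by time $m-2$, except with probability $\lesssim m^{-1/20}$. This follows from Markov's inequality, Lemma 4 and $\mathbb E_\nu(T\wedge m)\lesssim m^{1/4}$.

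Now $m^{3/5}\ll\Lambda\ll m^{0.7}$. Hence $y_j$ stays below $2\Lambda$, and $\tau'=m$ would force $j$ to be shallow. The first alternative therefore holds. □

Part (a) only bounds the tail of a wait by $1/s$, which is not summable. The next lemma supplies the missing gain. Call time $k$ *poised* if $Z_k$ is regular and some $i$ has $y_{k,i}\le3n^\eta$ and $|g_i(x_k)|\le n^{-1/21}$.

**Lemma 8.** *Any block of $m=\lceil n^{40\eta}\rceil$ times contains $\lesssim n^{29\eta}$ poised times in expectation.*

**Proof.** Fix $i$, start at the first regular time of the block, and put $\alpha=n^{-21\eta}$. A *refresh* occurs at $t$ if some $l$ with $B_{il}\ne0$ has

$$|G_{t-1,l}|\ge1/2,\qquad a_{t,l},a_{t+1,l}\ge4\alpha,\qquad|G_{t+1,l}-G_{t,l}|\le\alpha.$$

We claim that from a regular state with $y_i\le3n^\eta$, a refresh is completed within $n^{7\eta}$ steps with probability at least $n^{-22\eta}$.

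Take $R=n^{2\eta}$ and $r=10\log R$. For $R^3$ steps, until some such $l$ has depth at most $r$, coordinate $i$ is within $o(1)$ in total variation of its scalar chain. By Lemma 3, some such $l$ reaches depth at most $r$, in a regular state, with probability at least $1/2$.

For up to $\ell$ further steps, require $\xi_{k,p}\in\operatorname{sign}(g_p(x_k))[1/2,1]$ for all $p$. This costs $e^{-C\ell}$. Each such step multiplies $\min\{a_l,1\}$ by at least $c/\ell$. Since $L\le1/6$, it also satisfies

$$f(x_{k+1})-f(x_k)\le C-c\|x_{k+1}-x_k\|^2.$$

As $f=O(\ell^2)$, some step $t$ after the first has $\|x_{t+1}-x_t\|^2\le C\ell$. At the first such $t$, the last refresh condition has probability at least $\alpha e^{-C\ell}$. This proves the claim. The expected number of times poised through $i$ before the first refresh is completed is therefore $\lesssim n^{29\eta}$.

Now fix $t$, $l$ and $k\ge t+2$ in the block. Condition on all observations before time $k$ except $z=G_{t,l}$. Wherever $\chi_{t+1,l}=1$, later positions depend on $z$ only through a translation of coordinate $l$ by

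$$s(z)=-\gamma z\min\{1,a_{t,l}/|z-G_{t-1,l}|\}.$$

Under the refresh conditions, on $|z|\le C\ell$, this function has at most three monotone pieces and $c\alpha/\ell^2\le|s'|\le C\ell/\alpha$. So the values of $z$ giving both this refresh and $|g_i(x_k)|\le n^{-1/21}$ have measure $\lesssim n^{-1/21}/\alpha$.

Take such a value for which all noises are at most $\ell$. Moving it by at most $\alpha^3/m$ preserves $\chi_{t+1,l}=1$ and changes the joint log-density by $o(1)$. The conditional density there is thus $O(m/\alpha^3)$.

Summing over $t,l,k$, the expected number of later poised times is $\lesssim n^{-1/21}m^3\alpha^{-4}\le1$. □

**Proof of Theorem 3.** *Step 1: alternating waits and attempts.* Let $b'\in\{\sqrt b,b\}$, and start from a regular state with $b'<\Theta_0\le2b$. Alternate waits, cut off at $n$ steps, with attempts, beginning with a wait.

For $r\ge0$, let $\Lambda_r=D^2(\Theta+\sqrt{\tau\wedge n})$ be the level produced by the $r$th wait, with $\Theta$ taken at its start. *Round $r$* consists of the attempt at level $\Lambda_r$ and the next wait.

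Begin nothing new, and set later levels to $0$, once any of the following has happened: $\Theta\le b'$, $n$ steps have passed, a level has exceeded $n$, or a negligible exception has occurred. Lemmas 5 and 7 give

$$\mathbb E\Lambda_0^2\lesssim b^2,\qquad\mathbb E[\Lambda_{r+1}^2\mid\text{past}]\le\Lambda_r^{2-1/30}\le\Lambda_r^2/2.$$

Hence $\sum_r\mathbb E\Lambda_r^2\lesssim b^2$. Round $r$ has conditional expected length at most $2\Lambda_r^{2-1/30}$. We conclude:

1. There are at most $D$ rounds outside a negligible event, and a level exceeds $n$ with probability $\lesssim b^2/n^2$.
2. Rounds with $\Lambda_r\ge n^\eta$ have expected total length $\lesssim b^2n^{-\eta/30}$.
3. From a regular state with $\Theta\le b$, we reach $\Theta\le\sqrt b$ within $b^3$ steps with probability at least $1/2$.

*Step 2: comparing scales.* Let $q_N(n)$ be the expected fraction of times $k<N$ such that $\|x_k\|\le1$ and $\Theta_h>n^{\eta/100}$ for all nonnegative $h\in[k-n,k]$. For large $n$ it vanishes if $N\le n$. We claim that for large $n$, uniformly in $N$,

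$$q_N(\sqrt n)\le q_N(n)+n^{-\eta/100}.\tag{10}$$

We may assume $N>\sqrt n$. First discard those $k$ with $\|x_k\|\le1$ for which $[k-n,k]$ contains an irregular state. By Lemma 5, every excursion from the unit ball to norm $C\ell$ contains a noise larger than $\ell$. Each such noise accounts for $O(n)$ discarded times, so their expected fraction is negligible.

For a remaining $k$ counted by $q_N(\sqrt n)$ but not by $q_N(n)$, let $h\in[k-n,k]$ be the last time with $\Theta_h\le b$.

Suppose $k-h<n^{1/4}$. Partition time into blocks of length $\lfloor\sqrt n/2\rfloor$. Then $h$ precedes every time in its block with $\Theta\le\sqrt b$. By item 3, each block has $O(b^3)$ such $h$ in expectation. These $k$ contribute $O(b^3n^{-1/4})$.

Suppose $k-h\ge n^{1/4}$. Run Step 1 from time $h+1$ with $b'=b$. By item 1, runs stopped by a high level or an exception contribute $\lesssim b^2/n$. In the other runs, waits shorter than $n^{1/5}$ and attempts below level $n^\eta$ occupy $o(n^{1/4})$ steps.

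So at least half of $(h,k]$ lies in the rounds of item 2 or in the other long waits. Those rounds contribute $\lesssim b^2n^{-\eta/30}=n^{-\eta/75}$.

By Lemma 7, the other long waits start at distinct poised times with $\Theta\le3n^\eta$. A wait from such a time has expected truncated length $\lesssim n^{2\eta}$. By Lemma 8 they contribute $\lesssim n^{2\eta-11\eta}$. This proves (10).

*Step 3: summation.* Sum (10) over $n=n_0^{2^j}$, $j\ge1$. For a large fixed $n_0$ we obtain $q_N(n_0)\le1/2$ for every $N$. Thus, on average, at least half of the times $k<N$ either have $\|x_k\|>1$ or follow a step of length at least $\exp(-n_0^{\eta/100})$ within $n_0$ steps. One endpoint of such a step is at least half that far from $0$. The theorem follows. □

## 4. Results and discussion

For the default $\gamma=1$, the trapping region in the proof of Theorem 1 is $|\partial_if|<r\sigma_i$, where $V(r)=\log\sqrt2$ and $r\approx0.89$. Without its floor, the method can stop at gradients nearly as large as the noise.

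At $\gamma=\sqrt2$ on separable costs, the typical squared gradient is of order $k^{-1/2}$, while its time-averaged expectation decays only like $k^{-1/4+o(1)}$. The difference comes from rare returns to large steps, which also show in the tail $\varrho(w)\asymp w^{-2}$.

The analysis assumes additive Gaussian noise with independent coordinates. The constant in (8) is not optimized. The condition fixes the sign in Lemma 6, and we make no claim about coupled quadratics that violate it.

## 5. Conclusion

Under Gaussian noise, the element-wise secant rate can anneal itself only at the scaling $\sqrt2$. There it solves diagonal quadratics without knowledge of their curvatures or noise levels. Within the class (8), any coupling lets the coordinates keep one another moving, and no constant scaling gives convergence in mean square.

## Appendix. Proof of Proposition 1

We work under $\mathbb P_\nu$ unless another start is specified. Put $H=n^{1/10}$.

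*Step 1: translation.* Fix $\delta>0$, and let $j\le2n$ and $|h|\sqrt{j+1}\le n^{-\delta}$. Write $\mathbf G=(G_{-1},\dots,G_{j-1})$. Uniformly over Borel sets $E$, up to a negligible additive error,

$$\mathbb P(T>j,(x_j-h,\mathbf G)\in E)=(1+o(1))\,\mathbb P(T>j,(x_j,\mathbf G)\in E).\tag{11}$$

Indeed, shifting $x_0$ by $h$ with $\mathbf G$ fixed shifts every position and preserves every depth. With $d_k=g(x_k+h)-g(x_k)$, the density on $\{T>j\}$ changes by the factor

$$\frac{\psi(x_0+h)}{\psi(x_0)}\exp\Big(\sum_{k<j}(\xi_kd_k-d_k^2/2)\Big)\prod_{k\le j}\frac{1-\rho_k^{h}}{1-\rho_k},$$

where $\rho_k^h$ is the shifted coin probability. Each factor is $1+o(1)$ outside a negligible event:

- For the first, $\kappa^2-x_0^2\ge1/D$.
- For the second, the $d_k$ are predictable and bounded by $L|h|$.
- For the third, $\rho_k^h$ is Lipschitz in $h$ and vanishes at deep times, so Lemma 4 applies.

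This proves one inequality in (11). Using $-h$ gives the other.

*Step 2: upper bounds.* For $m,s\le n$, let $E(m,s)$ be the event that a stretch of length at least $s$ begins in $[m,2m)$, before $T$. Apply (11) to disjoint translates of $[-w,w]$ and use Lemma 4. For $w\ge1/n$,

$$\sum_{m\le j+1<2m}\mathbb P(T>j,\ j\text{ shallow},\ |x_j|\le w)\lesssim w\sqrt m\,\mathbb P(T\ge m)+\text{negligible}.$$

By (5) and (6), it follows that $\mathbb P(E(m,s))\lesssim s^{-3/4}\sqrt m\,\mathbb P(T\ge m)$, up to a negligible term. Lemma 4 bounds this by $n^{o(1)}s^{-3/4}$.

Summing over dyadic $m$ and using Lemma 4 again gives $\mathbb P(T>s)\lesssim s^{-3/4}$. Substituting back,

$$\mathbb P(E(m,s))\lesssim s^{-3/4}m^{-1/4}.\tag{12}$$

*Step 3: survival.* Take regular starts with $n^{1/4}u_0\to w$, and let $k/n\to t>0$. We claim that

$$\mathbb P(\zeta>k)=\frac{y_0}{\sqrt n}\big(\Psi(w,t)+o(1)\big)\quad\text{if }D^2\le y_0\le2H.\tag{13}$$

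First suppose instead that $y_0/\sqrt n\to\theta>0$. Before $\zeta$, the increments of $M$ differ by $o(1)$ in conditional $L^2$ from those with $u_j=u_{j-1}=a_j=0$. Here we use $\int\log^2|1+h/z|\,dz=O(|h|)$. By Doob's inequality, $M$ is within $o_{\mathbb P}(\sqrt n)$ of the partial sums of the centered 1-dependent sequence

$$\log|\xi_j-\xi_{j-1}|-\log|\sqrt2\,\xi_j|.$$

For standard Gaussians $\xi,\xi'$ with correlation $r$, the Hermite expansion and (2) give

$$\operatorname{Cov}(\log|\xi|,\log|\xi'|)=\sum_{j\ge1}\frac{U^{(j)}(0)^2r^j}{j!}=\sum_{j\ge1}\frac{(2r)^{2j}}{4j^2\binom{2j}j}=\frac12\arcsin^2r.$$

The asymptotic variance is therefore $\pi^2(\frac14+\frac1{36}-\frac18)=v$. The drift per step is $-(w^2/2+o(1))/\sqrt n$. Donsker's theorem for 1-dependent sequences and the Brownian first-passage density give

$$\mathbb P(\zeta>k)\to Q_\theta(t)=\int_t^\infty\frac{\theta}{\sqrt{2\pi vs^3}}\exp\Big(-\frac{(\theta-w^2s/2)^2}{2vs}\Big)ds.$$

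Now let $D^2\le y_0\le2H$, and apply Lemma 3 with $r=D$ and $R=\theta\sqrt n$. The upper exit has probability $(y_0/R)(1+O(\theta)+o(1))$. Also $\mathbb P(\tau>\sqrt\theta\,n)\le C\sqrt\theta\,y_0/\sqrt n$.

Apply the preceding limit at the upper exit. As $\theta\to0$, both $Q_\theta(t)/\theta$ and $Q_\theta(t-\sqrt\theta)/\theta$ tend to $\Psi(w,t)$. This proves (13).

*Step 4: lower bound.* Fix a small $\delta>0$, let $r=\delta\log n$, and let $K$ be a large constant. With probability at least $n^{-C\delta}$, we have $|x_0|\le n^{-\delta}$ and $y_1\in[Kr,Kr+1]$, because $G_0$ can be suitably small.

Apply Lemma 3 with $R=D^2$. With probability still at least $n^{-C\delta}$, some fixed $j\le D^7$ has $T>j$, $y_j\in[D^2,2D^2]$ and $|x_j|\le n^{-\delta/2}$. By pigeonholing and (11), requiring $|x_j|\le n^{-1/4}$ costs at most a factor $cn^{-1/4}$.

Then (13) gives $\mathbb P(T>n)\ge n^{-3/4-C\delta}$. With Step 2, this proves the first assertion.

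*Step 5: the main term.* Let $S$ be the first time with $y_S\ge H$, and define

$$\mathcal C(k)=\{S\le2H^3,\ S<T,\ [S,k]\text{ is deep}\}\subset\{T>k\}.$$

By (12), except with probability $O(n^{-0.76})$, every stretch of length at least $n^{0.99}$ that begins by time $n$ and before $T$ begins before $n^{1/12}$. There is at most one such stretch. On $\{T>k\}$, Lemma 4 shows that it covers all but $n^{0.995}$ times of $[0,k]$.

The depth rises by at most $D$ per step, so $S>n^{1/12}$. By Lemma 3 with $R=H$, the stretch reaches $H$ by time $2H^3$. Up to probability $O(n^{-0.76})$, therefore,

$$\mathcal C(k)\subset\{T>k\}\subset\mathcal C(k-n^{0.995}).\tag{14}$$

Let $\Pi_n$ be the law of $w=g'(0)n^{1/4}x_S$ restricted to $\{S\le2H^3,S<T\}$. By (5), $|w|\le D^2$ on $\mathcal C(k)$ outside a negligible event.

Condition at $S$. By (13) and (6), the expectation of $\varphi(n^{1/4}u_k)$ on $\mathcal C(k)$ lies between $Hn^{-1/2}\int F_n^\pm d\Pi_n$, up to negligible errors. Here $F_n^\pm$ vanish for $|w|>D^2$, are bounded by $C/(1+w^2)$, and converge pointwise to $\varphi\Psi(\cdot,t)$.

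The time $S$ depends only on the observations. So (11) makes $\Pi_n$ invariant under shifts of size at most $2D^2$, up to a factor $1+o(1)$ and a negligible error. Averaging over shifts in $[0,1]$ gives, with the same errors,

$$\int F_n^\pm d\Pi_n\sim\int F_n^\pm(w)\,\Pi_n([w,w+1])\,dw\sim\Pi_n([0,1])\int F_n^\pm dw.$$

Set $c_n=Hn^{-1/2}\Pi_n([0,1])$. Taking $\varphi=1$ shows that the outer events in (14) differ in probability by $o(c_n)$ plus a negligible term. Hence

$$\mathbb E[\varphi(n^{1/4}u_k);T>k]=c_n\Big(\int\varphi(w)\Psi(w,t)dw+o(1)\Big)+O(n^{-0.76}).$$

By Step 4 the last term is $o(c_n)$. Dividing by the case $\varphi=1$, $k=n$ completes the proof. □
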